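# A Short Proof of the Efficiency Theorem for the Acceptance Tail Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof of Shmerling's efficiency theorem for the acceptance tail method is given. The theorem concerns a continuous nonincreasing density on $[0,\infty)$ with bounded derivative. Under an explicit condition on the table size, it bounds from below both the range covered by the tables and the probability that a value is returned without evaluating the density. Both bounds are derived, with the original hypotheses and constants, from one estimate of the area between two step functions.

## INTRODUCTION

The acceptance tail (AT) method for generating random variables (rv's) is due to Shmerling [1,2]. Its univariate unimodal version, called *UMAT*, uses $n$ horizontal layers of equal area, as does the ziggurat algorithm of Marsaglia and Tsang [3]. For a decreasing probability density function (pdf) with bounded derivative, Theorem 1 of [2] gives a condition on $n$ under which the uncovered tail has mass less than $\delta$ and the pdf is evaluated with probability less than $2\delta$.

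The only earlier proof known to me is the one in [2]. It cuts the ends of the layers into vertical strips and estimates a harmonic sum. It then obtains the first assertion by contradiction, and the second by separate estimates, above and below the graph, of the area beyond a quantile.

In the proof given here the two assertions are the two ends of one inclusion: a closed interval of length less than $\delta$ that contains $1-\delta$ lies inside $(1-2\delta,1)$. The endpoints of the interval are integrals of two step functions, and nothing beyond the quantile has to be estimated.

Enclosing a pdf between step functions is a standard device (see [4, Ch. VIII] and [5, Section 5]). Two ingredients come from [2]: our inequality (6) is a pointwise form of its strip estimate, and the main case of our lower bound for the width of the top layer appears there.

Section 2 recalls the general AT method. Section 3 describes the *UMAT* tables and proves the theorem. No result of the cited works is assumed.

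## OUTLINE OF THE GENERAL AT METHOD

Let $f$ be the pdf of the target rv $X$. For a discrete rv, use the probability mass function and replace integrals over $x$ by sums. Split the range of $X$ into a head $H$ and a tail $T$, and put $\tau=\int_T f$. If $\tau>0$, let $G$ be an rv with pdf $f/\tau$ on $T$. Cover the region
$$C=\{(x,y):x\in H,\ 0\le y<f(x)\}$$
by disjoint sets $L_1,\dots,L_m$ of measure $1/n$ each, where $m\le n$. The method has three steps.

1. Draw $i$ uniformly from $\{1,\dots,n\}$.
2. If $i\le m$, draw $(x,y)$ uniformly from $L_i$, and return $x$ if $(x,y)\in C$.
3. If nothing has been returned, return a fresh value of $G$.

The point drawn at step 2 has density $(1/n)\cdot n=1$ on $C$. Hence step 2 returns a value in a measurable set $W$ with probability $\int_{W\cap H}f$. Step 3 is therefore reached with probability $\tau$, and it contributes $\int_{W\cap T}f$. The total is $\int_W f$, so the method is valid.

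This is the acceptance-complement argument of Kronmal and Peterson [6]; see also [5, Sections 2 and 7]. The proof of the theorem does not depend on it.

## EFFICIENCY OF THE UNIVARIATE UNIMODAL VERSION

Let $f$ be a continuous nonincreasing pdf on $[0,\infty)$ and let $n\ge1$. The *UMAT* method uses the head $H=[0,x_n)$ and the layers
$$L_i=[0,x_i)\times[y_i,y_{i-1}),\qquad 1\le i\le n.$$
Given the tables $\{x_i\}$ and $\{y_i\}$, a value is generated as follows, all draws being independent.

1. Draw $i$ uniformly from $\{1,\dots,n\}$.
2. Draw $s$ uniformly from $(0,x_i)$.
3. If $s<x_{i-1}$, return $s$.
4. Draw $y$ uniformly from $(y_i,y_{i-1})$.
5. If $y<f(s)$, return $s$.
6. Return a value of $G$.

The tables are those of [2]. Start with $x_0=0$, $y_0=f(0)$ and $S(0)=0$. For $i=1,2,\dots$, let $r_i>x_{i-1}$ solve
$$r_i\,\bigl(y_{i-1}-f(r_i)\bigr)=\frac1n, \tag{1}$$
and put $S(i)=i/n+r_if(r_i)$. This is the upper Riemann sum of $f$ with nodes $x_0,\dots,x_{i-1},r_i$, added up by horizontal layers. As long as $S(i)<1$, set $x_i=r_i$ and $y_i=f(r_i)$. At the first index $i^*$ with $S(i^*)\ge1$, complete the tables by
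$$x_i=d=\frac{n-i^*+1}{n\,y_{i^*-1}},\qquad y_i=\frac{n-i}{nd},\qquad i^*\le i\le n .$$

(Evident misprints of [2] have been corrected: the index in step 3, the sign in (1), and a parenthesis in the last formula. The tie $S(i)=1$ is not discussed there; stopping at a tie or one step later gives the same tables.)

The construction is well defined. Equation (1) has a unique root whenever $y_{i-1}>0$. The inequality $S(i)<1$ implies $\int_0^{x_i}f<1$, and hence $y_i>0$. Finally, $S(i)\ge i/n$ gives $i^*\le n$.

The stopping inequalities $S(i^*-1)<1\le S(i^*)$ say that $x_{i^*-1}<d\le r_{i^*}$. Thus the $x_i$ are nondecreasing, the $y_i$ decrease to $y_n=0$, and
$$x_i(y_{i-1}-y_i)=\frac1n,\qquad y_i\le f(x)\le y_{i-1}\quad\text{for } x_{i-1}\le x<x_i. \tag{2}$$
The bounds on $f$ follow from monotonicity, since $y_i=y_{i-1}-1/(nx_i)\le f(r_i)$ for $i\le i^*$, and the interval is empty for $i>i^*$.

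Let $P^*(n)$ be the probability that the algorithm stops at step 3. It equals the total area of the inner rectangles $[0,x_{i-1})\times[y_i,y_{i-1})$. Equivalently, as in [2], it is one minus the area of the remaining parts of the layers. For $0<\delta<1$, define $x_\delta>0$ by $\int_{x_\delta}^\infty f(x)\,dx=\delta$. For $\delta\ge1$ there is no such positive point.

**Theorem 1** (Shmerling [2]). *Let $f$ be a continuous nonincreasing pdf on $[0,\infty)$ with $|f'(x)|\le M$ for $x>0$. If $0<\delta<1$ and $n\ge1$ satisfy*
$$\frac{2+\ln(\sqrt{Mn}\;x_\delta)}{n}<\delta, \tag{3}$$
*then $x_n>x_\delta$ and $P^*(n)>1-2\delta$.*

**Proof**

Put $u(x)=y_{i-1}$ and $v(x)=y_i$ for $x_{i-1}\le x<x_i$, and $u(x)=v(x)=0$ for $x\ge x_n$. The layers fill the region under $u$ and the inner rectangles fill the region under $v$, so $\int u=1$ and $\int v=P^*(n)$. Let
$$a=\int_0^{x_\delta}v(x)\,dx,\qquad b=\int_0^{x_\delta}u(x)\,dx .$$
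By (2), $v\le f$ everywhere and $f\le u$ on $[0,x_n)$. Also $b=1$ if $x_\delta\ge x_n$. Hence
$$a\le 1-\delta\le b. \tag{4}$$
It is enough to prove that
$$b-a<\delta. \tag{5}$$
Indeed, (4) and (5) give $b<1$, which means $x_n>x_\delta$, and they give $P^*(n)\ge a>1-2\delta$.

If $x_\delta<x_1/2$, then $b<1/2$, because $u$ is constant on $[0,x_1)$ and has integral one. In this case (4) already gives $b-a\le b<1-b\le\delta$.

Suppose that $x_\delta\ge x_1/2$. On $[x_{i-1},x_i)$ we have $n(u-v)=1/x_i$, so
$$n\bigl(u(x)-v(x)\bigr)\le\min\Bigl(\frac1{x_1},\frac1x\Bigr),\qquad x>0. \tag{6}$$
Moreover, $x_1\ge1/\sqrt{2Mn}$. For $i^*>1$ this follows from $1/n=x_1(f(0)-f(x_1))\le Mx_1^2$. For $i^*=1$ we have $x_1=1/f(0)$, and integrating $f(x)\ge f(0)-Mx$ over $[0,f(0)/M]$ gives $f(0)^2\le2M$. Therefore
$$n(b-a)\le\int_0^{x_1/2}\frac{dx}{x_1}+\int_{x_1/2}^{x_\delta}\frac{dx}{x}
=\frac12+\ln\frac{2x_\delta}{x_1}
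\le\frac12+\ln\sqrt8+\ln(\sqrt{Mn}\;x_\delta).$$
Since $\frac12+\ln\sqrt8<2$, condition (3) gives (5). Q.E.D.

## CONCLUDING REMARKS

1. The case distinctions in the proof serve only to cover the degenerate situations $x_\delta<x_1$ and $i^*=1$. The statement allows both, but the proof in [2] does not discuss them. In every other situation, (5) follows from (6) and $1/n\le Mx_1^2$ in one line:
$$n(b-a)\le1+\ln(x_\delta/x_1)\le1+\ln(\sqrt{Mn}\;x_\delta)<n\delta .$$

2. The proof shows that the constant $2$ in (3) may be replaced by $\frac12+\ln\sqrt8<1.54$.

3. The derivative was used only to bound $x_1$ from below, and (2) alone gives $x_1\ge1/(nf(0))$. Hence, for every continuous nonincreasing pdf on $[0,\infty)$ and every $0<\delta<1$, both conclusions hold whenever $\frac12+\ln(2nf(0)x_\delta)<n\delta$. In particular, $P^*(n)\to1$ for all such pdf's, differentiable or not.
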